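# Denominators of the extreme points of bounded rank in the $k$-edge connected subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cut relaxation $P(G,k)$ of the $k$-edge connected subgraph problem, whose extreme points were ranked by Fonlupt, Didi Biha and Mahjoub. We prove that the denominator of an extreme point of rank $r$ is bounded by a function of $k$ and $r$, whatever the graph $G$. For fixed $k$ our bound is doubly exponential in $r$, and for $k\geq 2$ any such bound must be at least exponential. The proof rests on a rounding theorem: every fractional extreme point has a fractional coordinate which, when raised to 1, gives a point on a face of dimension at most $k$. We also show that if $P(G,2)$ has an extreme point with denominator greater than a positive integer $d$, then it has one with denominator in $(d,4d^2]$.

*Keywords:* Polytope; Cut; $k$-Edge connected graph; Rank of an extreme point; Denominator

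## 1. Introduction and notation

Let $k$ be a positive integer. A graph is *$k$-edge connected* if it stays connected whenever fewer than $k$ edges are deleted. The *$k$-edge connected subgraph problem* asks for a cheapest spanning subgraph with this property in a weighted graph $G=(V,E)$. Its usual linear relaxation is the polytope $P(G,k)\subseteq\mathbb R^E$ defined by

$$0\le x(e)\le 1\qquad \forall\, e\in E, \tag{1}$$

$$x(\delta(S))\ge k\qquad \forall\, S\subset V,\ \emptyset\neq S\neq V, \tag{2}$$

where $\delta(S)$ is the set of edges with exactly one endnode in $S$.

An extreme point $x$ of $P(G,k)$ *dominates* an extreme point $y$ if $y=x$, or if $y$ agrees with $x$ on all the integer coordinates of $x$ and has fewer fractional coordinates. The *rank* of $x$ is the largest $r$ for which there are distinct extreme points $x=x_r,x_{r-1},\dots,x_0$, each dominating the next. The points of rank 0 are the integer ones.

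These notions are due to Fonlupt and Mahjoub [5] for $k=2$. They determine the structure of the extreme points of rank 1 of $P(G,2)$ and show, in particular, that they are half-integral. In [4], Didi Biha and Mahjoub carry the ordering over to every $k$. They give reductions that preserve rank 1, and prove that a point of rank 1 determined by degree cuts and trivial constraints is half-integral. Mahjoub and Nocq [9] treat the minimal fractional points in the 2-node connected case, and Bendali et al. [1] use reduction operations in a Branch&Cut algorithm.

This paper is about the higher ranks. The *denominator* $q(x)$ of a rational vector $x$ is the least positive integer $q$ such that $qx$ is integer. We ask whether an extreme point of small rank must have a small denominator, however large the graph is. We know of no earlier result on this question for rank 2 or more, even when $k=2$.

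There are two reasons to doubt such a statement. First, the denominators in $P(G,2)$ are unbounded, as shown by Boyd and Pulleyblank [2], and Pritchard [10] gives extreme points with coordinates exponentially small in $|V|$. Second, the statement fails for general covering polytopes. Lehman's degenerate projective plane [8] yields, for $n\ge2$, the polytope

$$\{x\in[0,1]^{n+1} : x_1+\dots+x_n\ge1,\ \ x_0+x_i\ge1\ \ (1\le i\le n)\}. \tag{3}$$

Its only fractional extreme point is $(1-\frac1n,\frac1n,\dots,\frac1n)$, which has rank 1 and denominator $n$.

For $P(G,k)$ the answer is nevertheless positive. Throughout the paper we set

$$m=2\left\lceil \frac k2\right\rceil,\qquad c=\begin{cases}4&\text{if } k\le2,\\ 6km&\text{if } k\ge3.\end{cases}$$

We prove that every extreme point of rank $r$ has denominator at most $c^{\,m^r-1}$. We also prove that a jump in the denominators such as that of (3) cannot occur when $k$ is fixed: if some denominator exceeds a positive integer $d$, then some denominator lies in $(d,\,c^{m-1}d^m]$. With larger constants, both results hold for survivable network design with requirements at most $k$. In the other direction, for $k\ge2$ the denominator $2^{\lceil r/3\rceil}$ occurs at rank at most $r$.

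Two known ideas enter the proof. One is to raise a fractional coordinate to 1 and to decompose the resulting point into extreme points of smaller rank, as in [4, Remark 3.1]. The other is the description of an extreme point by a laminar family of cuts, due to Cornuéjols et al. [3] and Jain [6]. Jain's counting argument yields a cut of this family with at most three fractional edges (see also [7]). We need instead a fractional edge that lies in few cuts of the family, together with control of the slack of these cuts after the edge is raised.

Section 2 finds such an edge, and Section 3 proves the rounding theorem. The results on rank and denominators follow in Section 4. Section 5 contains the lower bounds, and Section 6 lists the questions that remain.

We end this section with some notation. Graphs are finite and loopless, and parallel edges are allowed. For $S\subseteq V$ we write $\overline S=V\setminus S$, and $E(S)$ for the set of edges with both endnodes in $S$. The set of edges between disjoint node sets $S$ and $S'$ is $[S,S']$. Note that $\delta(V)=\emptyset$. The incidence vector of an edge set $J$ is $\chi^J$, and $x(J)=\sum_{e\in J}x(e)$. A set $S$ is *tight* for $x$ if $x(\delta(S))=k$. For $g\in E$, we denote by $x^g$ the vector obtained from $x$ by setting the coordinate $g$ to 1. If $x\in P(G,k)$, then $x^g\in P(G,k)$.

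A family of sets is *laminar* if any two members are disjoint or nested. The *children* of a member are the maximal members properly contained in it.

## 2. Laminar bases

In this section and the next, $\bar x$ is a fractional extreme point of $P(G,k)$. We put

$$F=\{e\in E: 0<\bar x(e)<1\},\qquad \delta_f(S)=\delta(S)\cap F.$$

The following lemma is the standard consequence of uncrossing.

**Lemma 2.1** ([3,6]). *There is a laminar family $\mathcal L$ of sets tight for $\bar x$ such that the vectors $\chi^{\delta_f(S)}$, $S\in\mathcal L$, form a basis of $\mathbb R^F$.*

We fix such a family with $\sum_{S\in\mathcal L}|S|$ minimum. Let $A$ be the nonsingular matrix whose rows are these vectors. For $g\in F$, let

$$\mathcal L_g=\{S\in\mathcal L: g\in\delta(S)\}.$$

This family is nonempty, since $A$ has no zero column. Call a node set $S$ *stable* if $E(S)\cap F=\emptyset$. If $S$ is stable and $S'\subseteq S$, then $\delta_f(S')\subseteq\delta_f(S)$.

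**Lemma 2.2.** *A stable set $S\in\mathcal L$ contains at most $\bar x(\delta_f(S))$ members of $\mathcal L$, itself included.*

**Proof.** For every tight set $U$, the number $\bar x(\delta_f(U))$ is an integer. Let $S_1,\dots,S_p$, $p\ge0$, be the children of $S$. As $S$ is stable, the sets $\delta_f(S_i)$ are pairwise disjoint subsets of $\delta_f(S)$. They do not cover $\delta_f(S)$, because the rows of $A$ are independent. Hence

$$\bar x(\delta_f(S))\ge 1+\sum_{i=1}^p\bar x(\delta_f(S_i)),$$

and the lemma follows by induction. □

**Lemma 2.3.** *If $S\in\mathcal L$ is stable, then every chain of members of $\mathcal L$ contained in $S$ has at most $\lceil k/2\rceil$ sets.*

**Proof.** All the sets of the chain other than $S$ lie in one child $S'$ of $S$. By Lemma 2.2, it suffices to show that $\bar x(\delta_f(S'))<k/2$. Suppose not, and let $U=S\setminus S'$. Since $\delta_f(S')\subseteq[S',\overline S]$, we have

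$$k\le \bar x(\delta(U))=\bar x(\delta(S))+\bar x(\delta(S'))-2\bar x([S',\overline S])\le k.$$

So $U$ is tight. Moreover $\chi^{\delta_f(U)}=\chi^{\delta_f(S)}-\chi^{\delta_f(S')}$, so replacing $S$ by $U$ again gives a basis. The new family is laminar, since every member properly contained in $S$ lies in $S'$ or in $U$. This contradicts the choice of $\mathcal L$. □

The set $V$ is not stable. We fix an inclusionwise minimal nonstable set $W\in\mathcal L\cup\{V\}$, and put

$$I=E(W)\cap F,\qquad \mathcal M=\{S\in\mathcal L: S\subsetneq W\}.$$

Then $I\ne\emptyset$, and all the members of $\mathcal M$ are stable. By laminarity, $\mathcal L_g\subseteq\mathcal M$ for every $g\in I$.

**Lemma 2.4.** *There is an edge $g\in I$ such that*

(i) $|\mathcal L_g|\le m$,

(ii) $|\delta_f(S)\setminus\delta(W)|\le5k$ *for all* $S\in\mathcal L_g$.

**Proof.** For any $g\in I$, the family $\mathcal L_g$ is the union of two chains of stable sets, one for each endnode of $g$. Thus (i) holds for all $g\in I$, by Lemma 2.3.

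Let $n=|\mathcal M|$. The columns of $A$ indexed by $I$ are independent and vanish outside the rows of $\mathcal M$. Therefore $|I|\le n$. Let $U_1,\dots,U_p$ be the maximal members of $\mathcal M$, and define

$$d_i=|\delta(U_i)\cap I|,\qquad d(e)=\sum_{i:\ e\in\delta(U_i)}d_i\quad(e\in I).$$

If $S\in\mathcal L_g$ and $S\subseteq U_i$, then $g\in\delta(U_i)$ and $\delta_f(S)\setminus\delta(W)\subseteq\delta(U_i)\cap I$. So it suffices to find $g\in I$ such that $d_i\le5k$ whenever $g\in\delta(U_i)$.

*Case 1: $n\le5k$.*

Here $d_i\le|I|\le5k$ for all $i$, and any $g\in I$ will do.

*Case 2: $n>5k$.*

The sets $U_i$ are disjoint subsets of $W$, so Lemma 2.2 gives

$$n\le\sum_{i=1}^p\bar x(\delta_f(U_i))\le2\bar x(I)+\bar x(\delta(W))\le2\bar x(I)+k.$$

Hence $\bar x(I)>2n/5$. It follows that

$$\sum_{e\in I}\bar x(e)d(e)=\sum_{i=1}^p d_i\,\bar x(\delta(U_i)\cap I)\le k\sum_{i=1}^p d_i\le2k|I|\le 2kn<5k\,\bar x(I).$$

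Thus some $g\in I$ has $d(g)<5k$. □

## 3. Structural properties

We now examine what happens when an edge is raised to 1. For $S\in\mathcal L$ and $y\in\mathbb R^E$, let $\sigma_S(y)=y(\delta(S))-k$ be the slack of $S$ at $y$. For $g\in F$, let $\Phi_g$ be the face of $P(G,k)$ given by

$$\begin{cases}y(e)=\bar x(e)&\forall\, e\in E\setminus F,\\ y(g)=1,\\ \sigma_S(y)=0&\forall\, S\in\mathcal L\setminus\mathcal L_g.\end{cases}$$

Clearly $\bar x^g\in\Phi_g$. Every extreme point of $\Phi_g$ is an extreme point of $P(G,k)$ that is dominated by $\bar x$ and different from it.

**Lemma 3.1.** $\dim\Phi_g\le|\mathcal L_g|-1$.

**Proof.** The $|F|-|\mathcal L_g|$ rows of $A$ outside $\mathcal L_g$ are independent and vanish on $g$. They therefore give independent equations in the $|F|-1$ coordinates that are not fixed. □

Let $\mathcal L_g=\{S_1,\dots,S_\ell\}$. By Carathéodory's theorem we can write

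$$\bar x^g=\sum_{i=1}^t\lambda_iy_i,\qquad \lambda_i>0,\qquad\sum_{i=1}^t\lambda_i=1, \tag{4}$$

where $t\le\ell$ and $y_1,\dots,y_t$ are affinely independent extreme points of $\Phi_g$. Put $q_i=q(y_i)$, and let $B$ be the $(\ell-1)\times t$ integer matrix with entries

$$B_{ji}=q_i\bigl(\sigma_{S_j}(y_i)-\sigma_{S_\ell}(y_i)\bigr).$$

If $\ell=1$, then $B$ has no rows. The next lemma shows that this small matrix determines the coefficients in (4).

**Lemma 3.2.** *The kernel of $B$ is the line spanned by $(\lambda_1/q_1,\dots,\lambda_t/q_t)$. If $\nu$ is a positive integer vector in this kernel, then $q(\bar x)$ divides $\sum_i\nu_iq_i$.*

**Proof.** We have $\sigma_{S_j}(\bar x^g)=1-\bar x(g)$ for every $j$. So by (4) the given vector lies in the kernel.

Conversely, let $B\mu=0$. After subtracting a multiple of the given vector, we may assume that $\sum_i\mu_iq_i=0$, and we must show that $\mu=0$. Let $w=\sum_i\mu_iq_iy_i$. Then $w$ vanishes on $E\setminus F$ and on $g$, and

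$$w(\delta(S))=\sum_i\mu_iq_i\,\sigma_S(y_i)\qquad\forall\, S\in\mathcal L.$$

This number is 0 for $S\notin\mathcal L_g$. As $B\mu=0$, it has the same value $\alpha$ for all $S\in\mathcal L_g$. Since $A$ is nonsingular, we get $w=\alpha\chi^{\{g\}}$. But $w(g)=0$, so $w=0$. The affine independence of the $y_i$ now gives $\mu=0$.

For the second statement, put $N=\sum_i\nu_iq_i$. Then $\nu_iq_i=N\lambda_i$ for all $i$, and so $N\bar x^g=\sum_i\nu_i(q_iy_i)$ is an integer vector. As $\bar x(g)=k-\bar x(\delta(S_1)\setminus\{g\})$, the vector $N\bar x$ is integer too. □

**Lemma 3.3.** *If $g$ is chosen as in Lemma 2.4, then $q(\bar x)\le(6km)^{t-1}q_1\cdots q_t$.*

**Proof.** Let $y\in\Phi_g$. Either $W=V$ or $W\in\mathcal L\setminus\mathcal L_g$, and in both cases $y(\delta(W))\le k$. For $S\in\mathcal L_g$, Lemma 2.4(ii) yields

$$0\le\sigma_S(y)=y(\delta_f(S))-\bar x(\delta_f(S))\le y(\delta(W))+5k\le6k.$$

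Hence $|B_{ji}|\le6kq_i$.

By Lemma 3.2, $B$ has rank $t-1$. Keep $t-1$ independent rows, and let $\nu_i$ be the absolute value of the determinant obtained by deleting column $i$ (with $\nu_1=1$ if $t=1$). The kernel of $B$ is spanned by a positive vector, so by Cramer's rule $\nu$ is a positive integer vector in it. Expanding the determinant gives

$$\nu_i\le(t-1)!\,(6k)^{t-1}\prod_{j\ne i}q_j.$$

By Lemma 3.2, $q(\bar x)\le t!\,(6k)^{t-1}q_1\cdots q_t$. Finally $t\le m$, so $t!\le m^{t-1}$. □

For $k\le2$ a different choice of $g$ gives a better constant.

**Lemma 3.4.** *If $k\le2$, then $g$ can be chosen so that $|\mathcal L_g|\le2$ and $q(\bar x)\le4^{t-1}q_1\cdots q_t$.*

**Proof.** Whenever $t=1$, the inequality follows from Lemma 3.2 with $\nu_1=1$. In particular, we are done if $|\mathcal L_g|=1$ for some $g\in I$.

By Lemma 2.3, the members of $\mathcal M$ are pairwise disjoint. We may thus suppose that every edge of $I$ joins two members of $\mathcal M$, and regard $(\mathcal M,I)$ as a graph. Let $K$ be a component of this graph with at least one edge. The columns of $A$ indexed by the edges of $K$ are independent and vanish outside the rows indexed by its nodes. Hence $K$ is a tree or has exactly one cycle. Let $g$ be any edge of $K$ in the first case, and an edge of the cycle in the second. Then $\mathcal L_g=\{S_1,S_2\}$ consists of the two ends of $g$ in $K$.

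We may assume that $t=2$. Put $h_i=\sigma_{S_1}(y_i)-\sigma_{S_2}(y_i)$ and $w=y_1-y_2$. By Lemma 3.2, $h_1$ and $h_2$ are nonzero and have opposite signs, and we may take $\nu=(q_2|h_2|,\,q_1|h_1|)$. This gives

$$q(\bar x)\le q_1q_2\,|h_1-h_2|=q_1q_2\,|w(\delta(S_1))-w(\delta(S_2))|. \tag{5}$$

It remains to bound the last factor by 4. Note that $w$ vanishes outside $F\setminus\{g\}$, and that $w(\delta(S))=0$ for all $S\in\mathcal L\setminus\{S_1,S_2\}$.

*Case 1: $K$ is a tree.*

Give signs $\varepsilon_S=\pm1$ to the nodes of $K$ so that adjacent nodes have opposite signs and $\varepsilon_{S_1}=1$. Then

$$w(\delta(S_1))-w(\delta(S_2))=\sum_{S\text{ node of }K}\varepsilon_S\,w(\delta_f(S)).$$

The edges of $K$ cancel in this sum. Every other edge that occurs belongs to $\delta(W)$ and occurs once. So the absolute value of the sum is at most $y_1(\delta(W))+y_2(\delta(W))\le2k\le4$.

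*Case 2: $K$ has one cycle.*

Now $K$ has as many edges as nodes, so $A$ is block triangular. The rows outside $K$ vanish on the edges of $K$ and form a nonsingular matrix on the remaining columns. Hence $w$ vanishes outside the tree $K-g$.

In that tree, $w$ sums to zero at every node other than $S_1$ and $S_2$. By repeatedly removing a leaf different from these two nodes, we see that $w$ vanishes outside the path from $S_1$ to $S_2$. Consequently $|w(\delta(S_i))|\le1$ for $i=1,2$, and the last factor in (5) is at most 2. □

Combining Lemmas 2.4, 3.1, 3.3 and 3.4, we obtain the rounding theorem.

**Theorem 3.5.** *Every fractional extreme point $\bar x$ of $P(G,k)$ has a fractional edge $g$ such that*

(i) *$\bar x^g$ lies on a face of $P(G,k)$ of dimension at most $m-1$, and hence at most $k$,*

(ii) *$\bar x^g$ is a convex combination of $t\le m$ extreme points $y_1,\dots,y_t$, all dominated by $\bar x$ and different from it, which satisfy*

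$$c\,q(\bar x)\le\prod_{i=1}^t\bigl(c\,q(y_i)\bigr). \tag{6}$$

For $k\le2$, the point $\bar x^g$ is therefore an extreme point or lies between two adjacent ones.

## 4. Extreme points of bounded rank

We can now answer the question of Section 1.

**Theorem 4.1.** *For every graph $G$, an extreme point $\bar x$ of $P(G,k)$ of rank at most $r$ satisfies*

$$q(\bar x)\le c^{\,m^r-1}.$$

**Proof.** We use induction on $r$. The statement is clear if $\bar x$ is integer, which covers $r=0$. Otherwise the points $y_i$ of Theorem 3.5 have rank at most $r-1$, so $c\,q(y_i)\le c^{\,m^{r-1}}$. By (6), $c\,q(\bar x)\le c^{\,m^r}$. □

In particular, for given $k$ and $r$, only finitely many numbers occur as coordinates of extreme points of rank $r$, over all graphs. Also, a tight cut of such a point contains at most $kc^{\,m^r-1}$ edges of positive value.

For $k=2$ we can start the induction from the theorem of Fonlupt and Mahjoub [5] that the extreme points of rank 1 are half-integral. This gives $4q(\bar x)\le8^{2^{r-1}}$, that is, the following bound.

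**Corollary 4.2.** *An extreme point of $P(G,2)$ of rank $r\ge1$ has denominator at most $2^{3\cdot2^{r-1}-2}$. At rank 2 the denominator is at most 16.*

The next result limits the gaps between the denominators of a single polytope. It requires no assumption on the rank.

**Theorem 4.3.** *Let $d$ be a positive integer. Every extreme point $\bar x$ of $P(G,k)$ with $q(\bar x)>d$ dominates an extreme point $y$ with*

$$d<q(y)\le c^{m-1}d^m.$$

*For $k\le2$ the upper bound is $4d^2$.*

**Proof.** Among the extreme points dominated by $\bar x$ whose denominator exceeds $d$, choose $y$ with the fewest fractional coordinates. Then $y$ is fractional, and every other extreme point that it dominates has denominator at most $d$. Now apply (6) to $y$. □

Bounded rank also implies that, apart from a bounded number of edges, the point is a mixture of a bounded number of integer solutions.

**Theorem 4.4.** *Let $\bar x$ be an extreme point of $P(G,k)$ of rank at most $r$. There is a convex combination of at most $m^r$ incidence vectors of $k$-edge connected spanning subgraphs of $G$ which differs from $\bar x$ on at most $(m^r-1)/(m-1)$ edges.*

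**Proof.** This is clear if $\bar x$ is integer. Otherwise, take the decomposition of Theorem 3.5 and replace each $y_i$ by the combination given by induction on $r$. At most $m\cdot m^{r-1}$ subgraphs are used. The result can differ from $\bar x$ only on $g$ and on the exceptional edges of the $y_i$. The number of these edges is at most

$$1+m\,\frac{m^{r-1}-1}{m-1}=\frac{m^r-1}{m-1}.\qquad\square$$

Uniform requirements are not essential. A function $f:2^V\to\mathbb Z$ with $f(\emptyset)=f(V)=0$ is *weakly supermodular* if, for all $S,T\subseteq V$,

$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}.$$

Let $P(G,f)$ be defined by (1) and the inequalities $x(\delta(S))\ge f(S)$. This includes the cut relaxation of the survivable network design problem [6]. Domination and rank are defined as before.

**Theorem 4.5.** *If $f$ is weakly supermodular and $f\le k$, then Theorems 4.1, 4.3 and 4.4 hold for $P(G,f)$, with their general bounds evaluated at $m=2k$ and $c=12k^2$.*

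**Proof.** Call $S$ tight if $\bar x(\delta(S))=f(S)$, and put $\sigma_S(y)=y(\delta(S))-f(S)$. Lemma 2.1 holds in this setting by [6], and the proof of Lemma 2.2 is unchanged. Lemma 2.2 bounds the length of a chain in a stable member of $\mathcal L$ by $k$, and we use this in place of Lemma 2.3.

The rest of the proof of Lemma 2.4, and the proofs of Lemmas 3.1–3.3, use only that the right-hand sides are integers not exceeding $k$. So Theorem 3.5(ii) holds with $m=2k$ and $c=6km$, and the three theorems follow from it as above. □

## 5. Lower bounds

Both of our examples come from a tree whose edges are replaced by bundles of parallel edges. This is the usual way to embed tree augmentation in the $k$-edge connected subgraph problem (see [10]).

Let $T$ be a tree on $V$, and let $F$ be a set of further edges on $V$. For an edge $\tau$ of $T$, let $F_\tau$ consist of the edges of $F$ that join the two components of $T-\tau$. Let $z\in(0,1)^F$, and suppose that each $b_\tau=z(F_\tau)$ is an integer at most $k/2$. Form $G$ from $F$ and $k-b_\tau$ copies of each $\tau$. Let $\bar x$ be equal to $z$ on $F$ and to 1 elsewhere.

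**Lemma 5.1.** *If $z$ is the only solution of the equations $x(F_\tau)=b_\tau$, then $\bar x$ is an extreme point of $P(G,k)$. If moreover $b_\tau<k/2$ for all $\tau$, then its tight cuts are exactly the fundamental cuts of $T$.*

**Proof.** Every fundamental cut has value $k$. Any other cut contains the bundles of two tree edges $\tau$ and $\tau'$, so its value is at least $2k-b_\tau-b_{\tau'}$. This is at least $k$, and greater than $k$ under the second assumption. The fundamental cuts and the equations $x(e)=1$, $e\notin F$, determine $\bar x$. □

**Theorem 5.2.** *For all $k\ge2$ and $r\ge1$, some $P(G,k)$ has an extreme point of rank at most $r$ and denominator $2^{\lceil r/3\rceil}$.*

**Proof.** Let $s=\lceil r/3\rceil$. Let $T$ consist of a path $v_1,\dots,v_{s+1}$ and two leaves $u_i,u_i'$ attached to $v_i$, for $i=1,\dots,s$. Put $\alpha_0=0$ and $\alpha_i=(1-\alpha_{i-1})/2$. For $i\ge1$, the number $\alpha_i$ lies in $(0,1)$ and has denominator $2^i$. For $i=1,\dots,s$, put three edges in $F$, with the values

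$$z(u_iu_i')=1-\alpha_i,\qquad z(u_iv_{i+1})=\alpha_i,\qquad z(u_i'v_{\min\{i+2,\,s+1\}})=\alpha_i.$$

The tree edges at $u_i$ and $u'_i$ have $b_\tau=1$, and $\tau=v_iv_{i+1}$ has $b_\tau=2\alpha_i+\alpha_{i-1}=1$. These three equations determine the three values of index $i$ from those of index $i-1$. By Lemma 5.1, $\bar x$ is an extreme point, with denominator $2^s$ and $3s$ fractional edges.

A nonsingular 0–1 matrix of order at most 2 has determinant $\pm1$, so every fractional extreme point has at least three fractional edges. The number of fractional edges decreases strictly along a chain of distinct dominated points. Hence the rank of $\bar x$ is at most $3s-2\le r$. □

The second example shows that the dimension in Theorem 3.5(i) has the right order of magnitude.

**Theorem 5.3.** *For every $k\ge3$, some $P(G,k)$ has a fractional extreme point $\bar x$ such that, for each fractional edge $g$, every face containing $\bar x^g$ has dimension at least $\lceil k/2\rceil-2$.*

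**Proof.** Let $p=\lceil k/2\rceil-1$. Let $T$ consist of two paths $o,u_1,\dots,u_p$ and $o,v_1,\dots,v_p$ and an edge $oa$. Let $F$ be the edge set of the odd cycle

$$a,\ u_p,\ v_1,\ u_{p-1},\ v_2,\ \dots,\ u_1,\ v_p,\ a,$$

and let $z=\frac12$ on $F$.

Every edge of $F$ joins two different branches at $o$. Hence $b_\tau$ is the number of nodes that $\tau$ separates from $o$, and $b_\tau\le p<k/2$. By taking differences along the branches, the equations $x(F_\tau)=b_\tau$ become $x(\delta(v)\cap F)=1$ for all $v\ne o$. These have a unique solution because the cycle is odd. So both parts of Lemma 5.1 apply.

An edge $u_iv_j$ of $F$ lies in $i+j\ge p$ fundamental cuts, and an edge of $F$ at $a$ lies in $p+1$ of them. Suppose that $g\in F$ lies in $\ell$ fundamental cuts. The cuts tight for $\bar x^g$ are exactly the other $2p+1-\ell$, and $\bar x^g$ has $2p$ fractional coordinates. The smallest face containing $\bar x^g$ thus has dimension at least $\ell-1\ge p-1$. □

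## 6. Concluding remarks

Let $D(k,r)$ be the supremum, over all graphs, of the denominators of the extreme points of $P(G,k)$ of rank at most $r$. We have shown that $D(k,r)$ is finite and that, for $k\ge2$,

$$2^{\lceil r/3\rceil}\le D(k,r)\le c^{\,m^r-1}.$$

Two questions are left open. The first is whether $D(k,r)$ is singly exponential in $r$ when $k$ is fixed. The second exponential in our bound comes from the product in (6), and it would disappear if that product could be replaced by a constant multiple of its largest factor.

The second is whether $D(k,r)$ stays bounded as $k$ grows, for fixed $r\ge2$. By Theorem 5.3, this cannot be settled by bounding, independently of $k$, the dimension of the face reached by raising one edge.
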